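\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\begin{document}
\title{Robust Functional Regression at Almost Every Grid Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for functional linear regression with discretely sampled predictors contain a term $h^\kappa$, where $h$ is the mesh width and $\kappa$ is the mean-square H\"older exponent of the predictor. This term cannot be improved on a prescribed grid, but the examples showing this change with the grid. We ask whether any single random field has this rate on regular grids. None does. For every field on a $d$-dimensional domain and almost every resolution, the exponent improves to $\kappa+\min\{\kappa/d,1/2\}$, and robust thin-plate spline estimators attain it. We prove that no estimator can guarantee a larger exponent, and we determine how many resolutions can be exceptional. More generally, the best exponent depends on the number of distinct sites in the whole sequence of designs. It is $\kappa$ for nested designs and at most $\min\{2\kappa,\kappa+d/2\}$ in general, a value attained by an explicit construction. For rough curves, the number of sampling points required drops to the square root of the number suggested by the bound $h^\kappa$.
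\end{abstract}

\section{Introduction}

Curves, surfaces and images are now common explanatory variables. The standard way of relating them to a scalar response is the functional linear model
\begin{equation}\label{eq:model}
Y=\int_{\I}X(t)\beta_0(t)\dd t+\epsilon ,
\end{equation}
where $X$ is a random field on $\I\subset\R^d$, $\beta_0$ is unknown and $\epsilon$ is independent of $X$. When $n$ copies of $X$ are observed completely, the attainable rates of convergence are well understood \citep{HH07,CY12}.

In practice the predictors are recorded at $p$ sites only. This setting was studied by \citet{CKS09} and \citet{WZYW22} for least squares and by \citet{Kato12} for quantile regression. \citet{KN23} introduced thin-plate spline M-estimators, which allow any dimension $d$ and need no moments of the errors. If $\beta_0$ has $m$ derivatives, $X$ is $\kappa$-H\"older in mean square and the mesh width is $h$, their bound on the prediction error is
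\begin{equation}\label{eq:KN}
O_{\PP}\big(\log^2(n)\{n^{-m/(2m+d)}+h^{\kappa}\}\big).
\end{equation}
They compare the two terms to decide when discretization dominates. The term $h^\kappa$ also appears in \citet{CKS09}. Recent minimax results \citep{YY26,Sph26} concern noisy measurements under spectral conditions on the predictor, rather than this H\"older class.

The bound \eqref{eq:KN} describes one field observed on finer and finer grids. The obvious example with error $h^\kappa$, however, consists of bumps placed between the sites, so it changes whenever the grid does. Special processes, such as the Wiener process, are known to have smaller quadrature errors \citep{Ritter00}. This raises a question that appears not to have been asked. \emph{Is there any single field whose discretization error on regular grids is of order $h^\kappa$? If not, how bad can a single field be?}

We show that there is no such field. Among the grids with $N^d$ cells, $L\le N<2L$, a given field can have error of order $h^\kappa$ on only $L^{o(1)}$. For almost all $N$ the exponent is at least
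\begin{equation}\label{eq:star}
\kappa^*=\kappa+\min\{\kappa/d,\,1/2\}.
\end{equation}
No stationarity, Gaussianity or eigenvalue condition is needed, and the grids are the ordinary deterministic ones. With a smaller penalty parameter, the estimators of \citet{KN23} inherit this exponent, and no estimator can guarantee a larger one. The gain arises because different grids use different sites, and it disappears for nested designs. We find the best exponent for every polynomial growth rate of the total number of sites.

The closest ideas come from numerical integration. Fully randomized sites give the exponent $\kappa+d/2$ \citep{Bak59}, and few random bits suffice for this \citep{HNP04}. Lattice rules with a random number of points gain almost half an order for periodic integrands of smoothness above $1/2$, and for rougher integrands if a random shift is added \citep{KKNU19}. This anticipates the branch $\kappa+1/2$ of \eqref{eq:star}. For nested information, individual and worst-case rates are known essentially to agree \citep[Chapter~10]{TWW88}. To our knowledge, the exponent $\kappa(1+1/d)$, the count of exceptional resolutions and the statistical lower bounds are new. The latter are individual lower bounds in the sense of \citet{AGK00}.

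Section~\ref{sec:2} describes the estimators and the designs. Section~\ref{sec:3} contains the results, Section~\ref{sec:4} their consequences for choosing a grid, and Section~\ref{sec:5} the remaining gaps. All proofs are in the Appendix.

\section{Thin-Plate Splines and Sampling Designs}\label{sec:2}

\subsection{The Estimators}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. As in the theory of \citet{KN23}, we omit the intercept. A \emph{design of size $p$} is a partition of $\I\subseteq(0,1)^d$, up to a null set, into at most $p$ cells $A_j$, together with sites $t_j\in A_j$. The cells have diameter $O(h)$, where $h=p^{-1/d}$. Write $\mu$ for Lebesgue measure, $\langle\cdot,\cdot\rangle$ for the $\mathcal L^2(\I)$ inner product and
$\langle f,g\rangle_p=\sum_j f(t_j)g(t_j)\mu(A_j)$.

Let $\HH^m(\R^d)$ be the space of functions with finite thin-plate energy
$I_m^2(\beta)=\sum_{|a|=m}(m!/a!)\int_{\R^d}(\partial^a\beta)^2$, and put $J_m^2(\beta)=\langle\beta,\beta\rangle_p+I_m^2(\beta)$. The estimator $\widehat\beta_n$ of \citet{KN23} minimizes
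\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^n\rho\Big(\frac{Y_i-\langle X_i,\beta\rangle_p}{\widehat\sigma_n}\Big)+\lambda J_m^2(\beta)
\end{equation}
over $\HH^m(\R^d)$. Here $\rho$ is a convex loss and $\widehat\sigma_n$ is an auxiliary scale. We measure errors by their empirical seminorm and by its population version,
\[
\|\beta\|_n^2=\frac1n\sum_{i=1}^n\langle X_i,\beta\rangle^2,\qquad \|\beta\|_\Gamma^2=\E\langle X,\beta\rangle^2 .
\]
Let $\HH$ be the Sobolev space of order $m$ on $\I$, normed by the $\mathcal L^2(\I)$ norms of $\beta$ and of its derivatives of order $m$. The \emph{discretization error} $D_p$ of a design is defined by
\[
D_p^2=\E\sup_{\|\beta\|_{\HH}\le1}\big|\langle X,\beta\rangle_p-\langle X,\beta\rangle\big|^2 .
\]

\subsection{Families of Designs}

A \emph{family} consists of one design of size $p$ for each $p$ in an infinite set $\mathcal P\subseteq\mathbb N$. We write $\ave_l$ for the average over the block $\mathcal P_l=\mathcal P\cap[2^{ld},2^{(l+1)d})$, ignoring empty blocks. A property holds for \emph{almost all} $p$ if the proportion of $\mathcal P_l$ on which it holds tends to one.

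A family has \emph{index} $\nu\in[1,2]$ if its designs of size at most $p$ use $O(p^\nu)$ distinct sites altogether. This is an upper bound, so every family has index $2$. Define
\[
\kappa_\nu=\min\{\nu\kappa,\ \kappa+d/2\}.
\]
We consider three kinds of families.

\step{Nested designs.} If each design retains the sites of its predecessors, as in a growing monitoring network, the family has index $1$ and $\kappa_1=\kappa$. The same holds if the resolution is doubled at each step.

\step{Regular grids.} For $p=N^d$, divide $(0,1)^d$ into open cubes of side $1/N$ and intersect them with $\I$. A cube contained in $\I$ is called \emph{interior}, and its site is its centre. The other cells have arbitrary sites. For $\I=(0,1)$ this gives $t_j=(j-1/2)/p$. The family has index $1+1/d$, and $\kappa_{1+1/d}=\kappa^*$.

\step{Finite-field designs.} Fix $\nu\in[1,2]$. For $2^{ld}\le p<2^{(l+1)d}$, use the cells of the regular grid with $N=2^l$. Label its cubes by the elements $j$ of the finite field $\mathbb F$ of order $2^{ld}$. Identify the additive group of $\mathbb F$ with the binary strings of length $ld$, and let $\pi_r$ retain the first $rd$ bits. Read $d$ bits at a time, such a string designates one of the $2^{rd}$ subcubes obtained by bisecting a cube $r$ times.

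Let $k\in\mathbb F$ be the string of $p \bmod 2^{ld}$, and put $r_0=\lfloor(\nu-1)l\rfloor$. The site of an interior cube $j$ is the centre of its subcube $\pi_{r_0}(kj)$. The sites of the other cells are held fixed within the block. Each block uses at most $2^{\nu ld}$ sites, so the family has index $\nu$. The maps $j\mapsto\pi_r(kj)$ are a standard example of universal hashing \citep{CW79}.

\section{Asymptotic Properties}\label{sec:3}

\subsection{The Discretization Error}

We use the following assumptions, with $\kappa\in(0,1]$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The set $\I$ is a domain with Lipschitz boundary, $m>\kappa+d/2$ and $\beta_0\in\HH^m(\R^d)$.
\item\label{A2} The field $X$ is jointly measurable, $\E\exp(c_0\|X\|_\infty^2)<\infty$ for some $c_0>0$, and $\E|X(t)-X(s)|^2\le C_1|t-s|^{2\kappa}$ for all $s,t\in\I$.
\end{enumerate}
Assumption \ref{A2} is the condition that \citet{KN23} place on the predictor. For $\kappa<1$, the restriction on $m$ follows from their condition $2m>d+1$. Bounding the error cell by cell gives $D_p=O(h^\kappa)$. Our first result shows that the errors of different cells must cancel at most resolutions.

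\begin{theorem}\label{thm:grid}
Assume \ref{A1} and \ref{A2}, use the regular grids and let $L=2^l\ge2$.
\begin{enumerate}[label=\Alph*.]
\item For a constant $C$ depending on $X$ only through $C_1$ and $\sup_t\E X(t)^2$,
\[
\frac1L\sum_{L\le N<2L}D_{N^d}\le
\begin{cases}CL^{-\kappa^*},&2\kappa\ne d,\\ CL^{-\kappa^*}\log^{3/2}L,&2\kappa=d.\end{cases}
\]
\item Let $c>0$, $\theta\in[\kappa,\kappa^*]$ and $\vartheta=(\theta-\kappa)/(\kappa^*-\kappa)$. At most $L^{\vartheta+o(1)}$ integers $N\in[L,2L)$ satisfy $D_{N^d}\ge cN^{-\theta}$.
\end{enumerate}
\end{theorem}

The exponent $\kappa(1+1/d)$ has a simple meaning. The grids of one block have about $L^{d+1}$ sites in total, with typical spacing $L^{-1-1/d}$. When $2\kappa<d$, a typical grid therefore obeys the worst-case bound of all these grids combined. Both parts of the theorem are sharp.

\begin{prop}\label{prop:sharp}
Assume \ref{A1} and $\kappa<1$.
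\begin{enumerate}[label=\Alph*.]
\item Let $\theta,\vartheta$ be as above, and let $S\subseteq\mathbb N$ have $\lceil L^\vartheta\rceil$ elements in each $[L,2L)$, $L=2^l$. Some field satisfying \ref{A2} has $D_{N^d}\ge cN^{-\theta}$ for some $c>0$ and all large $N\in S$.
\item Let $\I=(0,1)$ and $\kappa=1/2$. Some Gaussian process satisfying \ref{A2} has
$L^{-1}\sum_{L\le N<2L}D_N\ge cL^{-1}\log^{3/2}L$ for some $c>0$ and infinitely many $L=2^l$.
\end{enumerate}
\end{prop}

Taking $\theta=\kappa^*$ in part A gives one field with error at least $cN^{-\kappa^*}$ at every large resolution. Part B shows that the logarithm at Wiener-type smoothness has the right power. In dimension $d\ge2$, other designs improve on regular grids.

\begin{theorem}\label{thm:field}
Assume \ref{A1} and \ref{A2}, and let $\nu\in[1,2]$. The finite-field designs satisfy $\ave_l D_p\le C2^{-l\kappa_\nu}$ if $2\kappa\neq d$, and $\ave_l D_p\le Cl\,2^{-l\kappa_\nu}$ if $2\kappa=d$.
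\end{theorem}

\subsection{Rates of Convergence of Thin-Plate Splines}

To transfer these bounds to the estimators, we need conditions on the loss.
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} The loss $\rho$ is convex and Lipschitz, and $\PP(\widehat\sigma_n\in\Sigma)\to1$ for a compact interval $\Sigma\subset(0,\infty)$. Unless $\Sigma$ is a single point, $\rho$ is differentiable and $x\mapsto x\rho'(x)$ is Lipschitz.
\item\label{A4} There are $c,C>0$ such that, for all $x\in\R$ and $\sigma\in\Sigma$,
\[
c\min\{x^2,|x|\}\le \E\{\rho((\epsilon+x)/\sigma)-\rho(\epsilon/\sigma)\}\le Cx^2 .
\]
\end{enumerate}
For $\widehat\sigma_n=1$, these follow from conditions (A4)--(A6) of \citet{KN23}, which cover the quantile losses. They also hold for the Huber and logistic losses with a consistent scale, if the errors are symmetric and charge every neighbourhood of zero. Put
\[
\alpha=\frac{2m+2\kappa+d}{4(m+\kappa+d)},\qquad
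b_n=\begin{cases}1,&\text{if $\|X\|_\infty$ is bounded by a constant},\\ \sqrt{\log n},&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:est}
Assume \ref{A1}--\ref{A4} and take any family of designs. Let $p=p_n\to\infty$ be deterministic, or random and independent of the sample. Suppose that $D_p=O_{\PP}(\delta_n)$ for a deterministic $\delta_n\to0$, and set $r_n=b_n(n^{-\alpha}+\delta_n)$. If the possibly random ratio $\lambda b_n/r_n^2$ and its reciprocal are $O_{\PP}(1)$, then
\[
\|\widehat\beta_n-\beta_0\|_\Gamma+\|\widehat\beta_n-\beta_0\|_n=O_{\PP}(r_n)\quad\text{and}\quad J_m(\widehat\beta_n)=O_{\PP}(1).
\]
\end{theorem}

The sites need not be separated from one another. The term $n^{-\alpha}$ is the familiar least-squares rate for the eigenvalue decay implied by \ref{A2} \citep{CKS09,CY12}, and it is smaller than the first term of \eqref{eq:KN}. Our concern is the second term.

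\begin{cor}\label{cor:main}
Assume \ref{A1}--\ref{A4}. Use the regular grids, with $\nu=1+1/d$, or the finite-field designs of index $\nu$. Let $2\kappa\ne d$, and choose $\lambda$ as in Theorem~\ref{thm:est} for the rates below.
\begin{enumerate}[label=\Alph*.]
\item Let $w_p\to\infty$ arbitrarily slowly. There is a set containing almost all $p$, not depending on $\beta_0$, $\rho$ or the errors, along which
\[
\|\widehat\beta_n-\beta_0\|_\Gamma+\|\widehat\beta_n-\beta_0\|_n=O_{\PP}\big(b_n\{n^{-\alpha}+w_p h^{\kappa_\nu}\}\big).
\]
\item If $p$ is drawn uniformly from $\mathcal P_{l_n}$, independently of the sample, and $l_n\to\infty$, the same bound holds with $w_p=1$.
\end{enumerate}
If $2\kappa=d$, both statements hold with $h^{\kappa_\nu}\log^{3/2}p$ in place of $h^{\kappa_\nu}$.
\end{cor}

\subsection{Lower Bounds for a Single Field}

An estimator need not use Riemann sums, and it might learn better weights from the responses. The next result shows that this cannot improve the exponent, however large the sample. Put $\underline\delta_p=h^{\kappa_\nu}$ if $\kappa<1$, and $\underline\delta_p=h^{\kappa_\nu}/\log^2p$ if $\kappa=1$.

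\begin{theorem}\label{thm:low}
Assume \ref{A1} and take any family of index $\nu$.
\begin{enumerate}[label=\Alph*.]
\item There are a bounded field $Z$ satisfying \ref{A2} and $c>0$ such that, for all large $p\in\mathcal P$,
\[
\E\Var\big(\langle Z,1\rangle\mid Z(t_1),Z(t_2),\dots\big)\ge c\,\underline\delta_p^2 .
\]
\item For every $\varepsilon>0$ there is $\eta>0$ with the following property. Fix any error distribution, any sample sizes $n_p$ and any $\mathcal L^2(\I)$-valued estimators $\widetilde\beta_p$ based on the discretely observed samples. Then there are a bounded field $X$ satisfying \ref{A2} and a constant function $\beta_0$, neither depending on $p$, such that
\begin{align*}
\limsup_{l\to\infty}\ \ave_l\PP\big(\|\widetilde\beta_p-\beta_0\|_\Gamma>\eta\,\underline\delta_p\big)&\ge1-\varepsilon,\\
\lim_{l\to\infty}\ \ave_l\PP\big(\|\widetilde\beta_p-\beta_0\|_\Gamma>\underline\delta_p/\log^2p\big)&=1 .
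\end{align*}
The bounds on $\|X\|_\infty$, $C_1$ and $|\beta_0|$ are absolute constants.
\end{enumerate}
\end{theorem}

Part A limits every forecast made from a discretely observed new field, even when the model is known. Part B and Corollary~\ref{cor:main} identify $\kappa^*$ as the exact exponent for estimation on regular grids, and $\kappa_\nu$ as the best exponent among families of index $\nu$. In particular, the exponent $\kappa$ in \eqref{eq:KN} is exact for nested designs. For curves, the equispaced grids are optimal among all families.

\section{Practical Implications}\label{sec:4}

Corollary~\ref{cor:main}B suggests drawing $N$ at random from $[L,2L)$ and recording all predictors on that one regular grid. The estimator and its algorithm are unchanged. Up to logarithms, discretization is then negligible once $p\ge n^{\alpha d/\kappa^*}$, instead of $p\ge n^{\alpha d/\kappa}$. For curves with $\kappa\le1/2$, the first number is the square root of the second. Table~\ref{tab} gives two examples. By Theorem~\ref{thm:low}, none of its exponents can be lowered.

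\begin{table}[h]
\centering
\caption{Number of sites needed for the rate $n^{-\alpha}$, up to logarithms, when $m=2$ and $\kappa=1/2$.}\label{tab}
\begin{tabular}{c|c|ccc}
& Rate & Nested & Regular & Finite-field, $\nu=2$\\\hline
$d=1$&$n^{-3/7}$&$n^{6/7}$&$n^{3/7}$&$n^{3/7}$\\
$d=2$&$n^{-7/18}$&$n^{14/9}$&$n^{28/27}$&$n^{7/9}$
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:5}

For a fixed predictor, the cost of discretization depends on how the designs are refined and not only on their mesh. The results give no improvement at a resolution prescribed in advance, since by Proposition~\ref{prop:sharp} every sufficiently sparse set of resolutions is exceptional for some field.

For bounded fields, the upper and lower bounds on the discretization term of the estimation error agree up to constants when $\kappa<1$ and $2\kappa\ne d$. In the remaining cases they differ by logarithmic factors, which we have not determined. We have also not treated measurement error, or shown that cross-validation selects a penalty of the order required in Theorem~\ref{thm:est}.

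\appendix
\section{Appendix: Proofs of the Theoretical Results}

The letters $c,C$ denote positive constants that may change between occurrences. For a function $F$ with values in a real Hilbert space, put
\[
e_p(F)=\sum_j\int_{A_j}\{F(t_j)-F(t)\}\dd t .
\]
By \ref{A1} and the Sobolev embedding theorem, the reproducing kernel of $\HH$ satisfies $\|K_t\|_{\HH}\le C$ and $\|K_t-K_s\|_{\HH}\le C|t-s|^\kappa$. Hence $F(t)=X(t)K_t$, viewed in the Hilbert space of square-integrable $\HH$-valued random variables, satisfies
\begin{equation}\label{eq:F}
\|F(t)-F(s)\|\le C|t-s|^\kappa,\qquad D_p=\|e_p(F)\| .
\end{equation}

We use three further facts. First, $\partial\I$ can be covered by $CL^{d-1}$ balls of radius $1/L$. Thus the non-interior cells of a grid with $N\asymp L$ have total volume $O(1/L)$ and contribute $O(L^{-1-\kappa})$ to $e_p(F)$. Second, if $\kappa<1$ and $s_{k+1}/s_k$ is bounded away from $1$ from below, then splitting the sum at $s_k=x$ gives
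\begin{equation}\label{eq:lac}
\sum_k\min\{s_k^\kappa,\ s_k^{\kappa-1}x\}\le Cx^\kappa,\qquad x>0.
\end{equation}
Third, a centred Gaussian process that is H\"older in mean square has a continuous version, which satisfies \ref{A2} by Fernique's theorem.

\subsection{An Auxiliary Result on Overlapping Grids}

Let $\mm_N$ be the signed measure on $\R^d$ obtained by putting mass $N^{-d}$ at each point of $N^{-1}(\Z+\frac12)^d$ and subtracting Lebesgue measure. Let $B_\delta$ be the uniform density on $[-\delta/2,\delta/2]^d$. For $R\in\{1,2,4,\dots\}$ and $\delta=1/(LR)$, define the nonnegative periodic function $\Phi_{N}=1+B_\delta*\mm_N$. For a set of integers $S\subseteq[L,2L)$, let
\[
W_R(S)=\sup\int_{[0,1]^d}\Big\|\sum_{N\in S}c_N\{\Phi_N(t)-1\}\Big\|\dd t ,
\]
where the supremum is over vectors $c_N$ of norm at most one in a Hilbert space. Clearly $W_R(S)\le2|S|$. Let $\tau_L$ be the largest number of divisors of an integer below $2L$, so that $\tau_L=L^{o(1)}$.

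\begin{lemma}\label{lem:overlap}
For every $S$, $W_R(S)^2\le C|S|\tau_LR^d$. If $S$ contains all integers of $[L,2L)$ and $R^d\le L$, then
\[
W_R(S)^2\le CLR^d\log\big(2\min\{R,L/R^d\}\big).
\]
\end{lemma}

Expressing overlaps through greatest common divisors, and discarding fractions with small reduced denominators, are classical devices in metric number theory \citep[see][]{Har98}.

\begin{proof}
\step{Step 1: Two grids.} Let $g=\gcd(N,M)$ and $y=g/(NM\delta)$, so that $gR/(4L)\le y\le gR/L$. Let $\Lambda(x)=(1-|x|)_+$ and $z=(M-N)/(2g)\in\frac12\Z$. As $a$ ranges over $\{0,\dots,N-1\}$ and $b$ over $\Z$, the number $aM-bN$ takes each value in $g\Z$ exactly $g$ times. In one dimension $B_\delta*B_\delta=\delta^{-1}\Lambda(\cdot/\delta)$, and in general $\Phi_N$ is a product over the coordinates. Therefore
\begin{equation}\label{eq:theta}
\int_{[0,1]^d}\Phi_N\Phi_M=\Theta_{NM}^d,\qquad \Theta_{NM}=y\sum_{k\in\Z}\Lambda\big(y(k+z)\big).
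\end{equation}
Poisson summation and $|\widehat\Lambda(\xi)|\le(\pi\xi)^{-2}$ give the first of the following bounds, and unimodality of $\Lambda$ gives the second:
\begin{equation}\label{eq:thetab}
|\Theta_{NM}-1|\le y^2/3,\qquad 0\le\Theta_{NM}\le1+y .
\end{equation}
Since each $\Phi_N$ has mean one, the Cauchy--Schwarz inequality gives $W_R(S)^2\le\sum_{N,M\in S}|\Theta_{NM}^d-1|$.

\step{Step 2: Summation.} By \eqref{eq:thetab}, $|\Theta_{NM}^d-1|\le C(y+y^d)\le CR^dg/L$. Moreover, $\sum_{M<2L}\gcd(N,M)\le2L\tau_L$. This proves the first assertion.

At most $4L^2/g^2$ pairs have greatest common divisor $g$. For $d\ge2$ we have $|\Theta_{NM}^d-1|\le C(y^2+y^d)\le CR^d(g/L)^2$. Summing over $g<2L$ gives $W_R(S)^2\le CLR^d$, which suffices.

For $d=1$, put $A=L/R\ge1$. Use $|\Theta_{NM}-1|\le(g/A)^2$ for $g\le A$, and $|\Theta_{NM}-1|\le g/A$ for $g>A$. This gives $W_R(S)^2\le CLR\log(2R)$. It remains to prove the same bound with $\log(2A)$.

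\step{Step 3: Thinning.} Delete from each grid the points whose reduced denominator is at most $2R$. Let $\Phi'_N\le\Phi_N$ be formed from the remaining points, and put $\eta_N=1-\int_0^1\Phi_N'$ and $\Theta'_{NM}=\int_0^1\Phi'_N\Phi'_M$. There are at most $q$ fractions with denominator $q$ in $[0,1)$. Each belongs to at most $4L/q$ grids, because $q$ must divide $2N$, and has mass at most $1/L$ in each. Hence $\sum_N\eta_N\le8R$.

We bound $\sum_{N,M}(\Theta'_{NM}-1)_+$. By \eqref{eq:thetab}, pairs with $g\le8A$ contribute at most $32LR$, and pairs with $g>R$ contribute at most
\[
\sum_{R<g<2L}\frac{4L^2}{gA}\le4LR\log(2A).
\]
If $8A<g\le R$, then $y>2$, so only common points of the two grids contribute to \eqref{eq:theta}. A common point $x$ satisfies $2gx\in\Z$ and has been deleted. Thus $\Theta'_{NM}=0$ for these pairs.

On the other hand, Jensen's inequality gives
\[
\sum_{N,M}(\Theta'_{NM}-1)\ge\Big(L-\sum_N\eta_N\Big)^2-L^2\ge-16LR .
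\]
As $|x|=2x_+-x$, it follows that $\sum_{N,M}|\Theta'_{NM}-1|\le CLR\log(2A)$. Since
\[
\int_0^1(\Phi_N'-1)(\Phi_M'-1)=\Theta'_{NM}-1+\eta_N+\eta_M,
\]
we obtain $\int_0^1\|\sum_Nc_N(\Phi'_N-1)\|^2\le CLR\log(2A)$. Restoring the deleted points changes the $\mathcal L^1$ norm by at most $8R\le8\sqrt{LR}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

A $\kappa$-H\"older map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant \citep{Min70}. So let $F$ satisfy the first bound in \eqref{eq:F} on $\R^d$. For $L\le N<2L$, let $\Omega_N$ be the union of the closures of the interior cubes. Then
\[
e_{N^d}(F)=\int_{\Omega_N}F\dd\mm_N+O(L^{-1-\kappa}).
\]

\step{Step 1: Low frequencies.} Take a real even Schwartz function $\phi$ with integral one whose Fourier transform, defined with kernel $e^{-2\pi i\xi\cdot t}$, vanishes for $|\xi|\ge1/2$. Put $\phi_L=L^d\phi(L\,\cdot)$, $F^0=\phi_L*\phi_L*F$ and $H=\nabla(\phi_L*F)$. By \eqref{eq:F},
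\[
\|F-F^0\|_\infty\le CL^{-\kappa},\qquad\|H\|_\infty\le CL^{1-\kappa},\qquad\nabla F^0=\phi_L*H .
\]
Define a periodic vector measure $V_N$ by letting it act, on the cube with centre $a$, as
\[
\int U\cdot\dd V_N=-\int_0^1\int_{|x|_\infty<1/(2N)}x\cdot U(a+sx)\dd x\dd s .
\]
The fundamental theorem of calculus gives
\[
\int_{\Omega_N}F^0\dd\mm_N=\int_{\Omega_N}\nabla F^0\cdot\dd V_N=\int_{\R^d} H\cdot\{\phi_L*(1_{\Omega_N}V_N)\} .
\]
On each cube, $V_N$ has total variation $O(L^{-d-1})$ and, by symmetry, mass zero. Its frequencies therefore lie in $N\Z^d\setminus\{0\}$, so $\phi_L*V_N=0$ and
\[
\phi_L*(1_{\Omega_N}V_N)=-\phi_L*(1_{\Omega_N^c}V_N).
\]
Use the left side at points outside $\Omega_N$ and the right side at points inside. The rapid decay of $\phi$ bounds this function by $CL^{-1}\{1+L\dist(t,\partial\Omega_N)\}^{-d-1}$. Since $\partial\Omega_N$ lies within $C/L$ of $\partial\I$, this bound has integral $O(L^{-2})$. Thus $\int_{\Omega_N}F^0\dd\mm_N=O(L^{-1-\kappa})$.

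\step{Step 2: High frequencies.} Let $\chi(t)=\min\{1,L\dist(t,\I^c)\}$ and $G=\chi(F-F^0)$. Then $\|G\|_\infty\le CL^{-\kappa}$. Also, $G$ is $\kappa$-H\"older with constant $C$, because $L^{-\kappa}\min\{1,Lx\}\le x^\kappa$. The functions $\chi$ and $1_{\Omega_N}$ differ only within $C/L$ of $\partial\I$, a set of $|\mm_N|$-measure $O(1/L)$. Consequently,
\[
e_{N^d}(F)=\int G\dd\mm_N+O(L^{-1-\kappa}).
\]

Let $\varpi_\delta$ be the uniform distribution on $\{\pm\delta/2\}^d$, so that $B_{2\delta}=B_\delta*\varpi_\delta$. Telescoping gives the uniformly convergent series
\[
G=\sum_{R=1,2,4,\dots}B_{1/(LR)}*G_R,\qquad G_1=G,\quad G_R=G-\varpi_{1/(LR)}*G\quad(R\ge2).
\]
Each $G_R$ is supported in $[-1,2]^d$ and bounded by $C(LR)^{-\kappa}$. Pair $\int G\dd\mm_N$ with a unit vector $c_N$ in its direction and move the convolutions onto $\mm_N$. For every $S\subseteq[L,2L)$, this yields
\begin{equation}\label{eq:master}
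\sum_{N\in S}D_{N^d}\le C\sum_{R=1,2,4,\dots}(LR)^{-\kappa}W_R(S)+C|S|L^{-1-\kappa}.
\end{equation}

\step{Step 3: Conclusion.} For the full block, \eqref{eq:master} and Lemma~\ref{lem:overlap} bound the average by
\[
CL^{-\kappa}\Big[L^{-1/2}\sum_{R^d\le L}R^{d/2-\kappa}\log^{1/2}\big(2\min\{R,L/R^d\}\big)+L^{-\kappa/d}\Big],
\]
where $R$ runs over powers of two. If $2\kappa<d$, use the second entry of the minimum, and the bracket is $O(L^{-\kappa/d})$. If $2\kappa>d$, use the first, and it is $O(L^{-1/2})$. If $2\kappa=d$, it is $O(L^{-1/2}\log^{3/2}L)$. This proves part A.

For part B, let $S$ be the exceptional set, assumed nonempty, and put $s=\kappa^*-\kappa$. Since $s\le1/2$ and $sd\le\kappa$,
\[
R^{-\kappa}W_R(S)/|S|\le CR^{-\kappa}\min\{1,(\tau_LR^d/|S|)^{1/2}\}\le C(\tau_L/|S|)^s .
\]
Apply this to the $O(\log L)$ terms with $R^d\le|S|$, and apply $W_R(S)\le2|S|$ to the others. Then \eqref{eq:master} gives $L^{-\theta}\le L^{-\kappa+o(1)}|S|^{-s}$, as required.\qed

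\subsection{Proof of Proposition~\ref{prop:sharp}}

Taking $\beta=1$ in the definition of $D_p$ shows that $D_p^2\ge\E\,e_p(X)^2$. Below, the $\xi_k$ are independent standard normal variables.

\step{Part A.} If $2\kappa\le d$, the grids with $N\in S$ form a family of index $\nu=1+\vartheta/d$, for which $\kappa_\nu=\theta$. The claim follows from Theorem~\ref{thm:low}A, proved independently below.

Otherwise $d=1$ and $\theta=\kappa+\vartheta/2$. Take $X(t)=\sum_{N\in S}\xi_NN^{-\theta}\cos(2\pi Nt)$. The increments of its $l$th block have standard deviation at most $CL^{-\kappa}\min\{1,L|t-s|\}$, so \ref{A2} follows from \eqref{eq:lac}. Finally, $e_N(\cos(2\pi N\cdot))=-\mu(\I)+O(1/N)$, and independence gives $D_N\ge cN^{-\theta}$.

\step{Part B.} Norms here are taken in the Gaussian Hilbert space spanned by the $\xi_k$. Choose an even Schwartz function $\psi$ with $0\le\widehat\psi\le1$, such that $\widehat\psi=1$ on $1\le|\xi|\le4$ and $\widehat\psi=0$ outside $1/2\le|\xi|\le8$. Write $\psi_T=T\psi(T\cdot)$.

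Let $L$ be a large power of two. Let $q$ range over the primes in $[L^{0.8},L^{0.9}]$ and $R$ over the powers of two in $[L^{0.3},L^{0.4}]$. Put $U=L/q$, and let $\mathcal U_q$ be the set of odd integers in $[U,2U)$. The products $qu$, $u\in\mathcal U_q$, are distinct elements of $[L,2L)$. Define
\[
\Psi_R=\sum_q\xi_q\sum_{u\in\mathcal U_q}\psi_{LR}*\mm_{qu}.
\]
The Fourier series of $\mm_N$ is $\sum_{j\ne0}(-1)^je^{2\pi iNjt}$. Since each $u$ is odd, $\Psi_R(t)=\sum_q\xi_qg_q(qt)$ with
\[
g_q(x)=\sum_{k\ne0}(-1)^k\,\widehat\psi\Big(\frac{k}{UR}\Big)\,\#\{u\in\mathcal U_q:u\mid k\}\,e^{2\pi ikx}.
\]

As $R\ge4U$, two elements $u,u'\in\mathcal U_q$ have at least $cR\gcd(u,u')/U$ common multiples in $[UR,4UR]$. Write $\gcd(u,u')=\sum_{a\mid u,\,a\mid u'}\varphi(a)$, with $\varphi$ Euler's function. Parseval's identity gives
\[
\int_0^1g_q^2\ge\frac{cR}{U}\sum_{a\le U/4,\ a\text{ odd}}\varphi(a)\frac{U^2}{a^2}\ge cRU\log L .
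\]
By Mertens' theorem $\sum_q1/q\ge c$, so $m_2:=\int_0^1\|\Psi_R\|^2\ge cLR\log L$.

Each $g_q^2$ has degree at most $16L^{0.6}$, which is smaller than all the primes used. Thus $g_q(qt)^2$ and $g_{q'}(q't)^2$ share no nonzero frequency when $q\neq q'$. Moreover, $\|g_q\|_\infty^2\le C(UR)^2\le Cm_2$. It follows that $\int_0^1\|\Psi_R\|^4\le Cm_2^2$, and H\"older's inequality gives $\int_0^1\|\Psi_R\|\ge c(LR\log L)^{1/2}$.

Now put $X_L=\sum_R(LR)^{-1/2}\psi_{LR}*(\Psi_R/\|\Psi_R\|)$, with $0/0=0$. Let $X$ be the sum of the $X_L$ over $L=2^{2^i}$, $i\ge i_0$, for a large $i_0$. The numbers $LR$ that occur are distinct powers of two. The corresponding term has norm at most $C(LR)^{-1/2}$ and Lipschitz constant at most $C(LR)^{1/2}$, so \ref{A2} follows from \eqref{eq:lac}. Different values of $L$ use disjoint sets of primes. Hence, for each of them,
\[
\sum_{L\le N<2L}D_N\ge\sum_q\sum_{u\in\mathcal U_q}\E\{\xi_qe_{qu}(X)\}=\sum_R(LR)^{-1/2}\int_0^1\|\Psi_R\|\ge c\log^{3/2}L .
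\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:field}}

Put $Q=2^{ld}$. For an interior cube $j$ and a string $x$ of $rd$ bits, $1\le r\le r_0$, let $F_r(j,x)$ be the average of $F$ over the subcube $x$ minus its average over the parent subcube. For the other cubes, set $F_r(j,x)=0$. Then $\sum_xF_r(j,x)=0$ and $\|F_r(j,x)\|\le C2^{-(l+r)\kappa}$.

Put $v_k(j,x)=1\{\pi_r(kj)=x\}-2^{-rd}$. Telescoping within each cube shows that the design with parameter $k$ satisfies
\[
e_p(F)=\sum_{r=1}^{r_0}E_{k,r}+O\big(2^{-(l+r_0)\kappa}+2^{-l(1+\kappa)}\big),\qquad
E_{k,r}=\frac1Q\sum_{j,x}v_k(j,x)F_r(j,x).
\]
The remainder is $O(2^{-l\nu\kappa})$. For $k\ne k'$, multiplication by $k-k'$ permutes $\mathbb F$, so
\[
\sum_{j,x}v_k(j,x)v_{k'}(j,x)=\sum_j\big[1\{\pi_r((k-k')j)=0\}-2^{-rd}\big]=0 .
\]
For $k=k'$ this sum is at most $Q$. Bessel's inequality gives
\[
\Big(\frac1Q\sum_k\|E_{k,r}\|^2\Big)^{1/2}\le C\,2^{-(l-r)d/2}\,2^{-(l+r)\kappa}.
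\]
The sum of these bounds over $r\le r_0\le l$ is $O(2^{-l\nu\kappa})$ if $2\kappa<d$, $O(2^{-l(\kappa+d/2)})$ if $2\kappa>d$, and $O(l2^{-2l\kappa})$ if $2\kappa=d$. Every $k$ occurs equally often in a block, and the result follows.\qed

\subsection{Proofs of Theorem~\ref{thm:est} and Corollary~\ref{cor:main}}

Write $r=r_n$ and $b=b_n$. For a large $K$, outside an event of arbitrarily small limiting probability we have $\widehat\sigma_n\in\Sigma$, $K^{-1}\le\lambda b/r^2\le K$ and $D_p\le K\delta_n$. We condition on a value of $p$ satisfying the last inequality. Constants may depend on $K$, but not on $p$, $n$ or the number $M\ge1$ below.

By Sobolev embedding, $\|\beta\|_{\mathcal L^2(\I)}\le\langle\beta,\beta\rangle_p^{1/2}+Ch^\kappa\|\beta\|_{\HH}$. Thus $\|\beta\|_{\HH}\le CJ_m(\beta)$ for small $h$. Also $J_m(\beta_0)\le C$. Consider the ellipsoid
\[
\mathcal E=\{u:\ M^{-1}\|u\|_\Gamma^2+r^2J_m^2(u)\le M^2r^2\}.
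\]
Put $\Delta_u=\langle X,\beta_0\rangle-\langle X,\beta_0+u\rangle_p$ and
$\ell_{u,\sigma}=\rho((\epsilon+\Delta_u)/\sigma)-\rho((\epsilon+\Delta_0)/\sigma)$.

\step{Step 1: The expected objective.} By \ref{A2}, we can choose $T=Cb$ so that $n\PP(\|X\|_\infty>T)\to0$ and $\E[\|X\|_\infty^21\{\|X\|_\infty>T\}]\le1/n$. For $u\in\mathcal E$,
\[
|\Delta_u|\le CM\|X\|_\infty,\qquad\E\Delta_u^2\ge\tfrac12\|u\|_\Gamma^2-CM^2D_p^2,\qquad\E\Delta_0^2\le CD_p^2 .
\]
Hence \ref{A4} gives, uniformly in $\sigma\in\Sigma$,
\[
\E\ell_{u,\sigma}\ge\frac{c}{Mb}\E[\Delta_u^21\{\|X\|_\infty\le T\}]-CD_p^2\ge\frac{c\|u\|_\Gamma^2}{Mb}-\frac{CMr^2}{b}.
\]
Moreover, $J_m^2(\beta_0+u)-J_m^2(\beta_0)\ge J_m^2(u)-CM$. On the boundary of $\mathcal E$ we therefore have
\begin{equation}\label{eq:drift}
\E\ell_{u,\sigma}+\lambda\{J_m^2(\beta_0+u)-J_m^2(\beta_0)\}\ge(cM^2-CM)\,r^2/b .
\end{equation}

\step{Step 2: The empirical process.} Approximate $X$ by its averages on at most $k$ cells of diameter $O(k^{-1/d})$. This shows that the eigenvalues of its second-moment operator beyond the $k$th sum to $O(k^{-2\kappa/d})$, so the $k$th is $O(k^{-1-2\kappa/d})$. The singular values of the embedding $\HH\to\mathcal L^2(\I)$ are $O(k^{-m/d})$. By the product inequality for singular values, the quadratic form $\|\cdot\|_\Gamma^2$ on $\HH$ has eigenvalues $\zeta_k\le Ck^{-\gamma}$, where $\gamma=1+2(m+\kappa)/d$. Note that $\alpha(1+1/\gamma)=1/2$.

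Let $\varsigma_i$ be independent random signs. On $\mathcal E$ we have $\|u\|_\Gamma^2+r^2\|u\|_{\HH}^2\le CM^3r^2$. The Cauchy--Schwarz inequality in the eigenbasis gives
\begin{equation}\label{eq:rad}
\E\sup_{u\in\mathcal E}\Big|\frac1n\sum_i\varsigma_i\langle X_i,u\rangle\Big|
\le\frac{CM^{3/2}r}{\sqrt n}\Big(\sum_k\frac{\zeta_k}{\zeta_k+r^2}\Big)^{1/2}
\le\frac{CM^{3/2}r^{1-1/\gamma}}{\sqrt n}\le\frac{CM^{3/2}r^2}{b}.
\end{equation}
Replacing $\langle X_i,u\rangle$ by $\langle X_i,u\rangle_p$ adds at most $CMD_p/\sqrt n\le CMr^2/b$.

The contraction principle states that composing each summand with a $C$-Lipschitz function vanishing at zero multiplies such an expectation by at most $2C$ \citep[Theorem~4.12]{LT91}. Write $\PP_n$ for the sample average. Symmetrization and contraction give, for each $\sigma\in\Sigma$,
\begin{equation}\label{eq:emp}
\E\sup_{u\in\mathcal E}|(\PP_n-\E)\ell_{u,\sigma}|\le CM^{3/2}r^2/b .
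\end{equation}
If $\Sigma$ is not a point, \ref{A3} makes $\partial_\sigma\rho(x/\sigma)$ Lipschitz in $x$, so \eqref{eq:emp} also holds for $\partial_\sigma\ell_{u,\sigma}$. Integrating over $\Sigma$ shows that the supremum in \eqref{eq:emp} may be taken over $\sigma$ as well.

\step{Step 3: Conclusion.} Take $M$ large. By \eqref{eq:drift}, \eqref{eq:emp} and Markov's inequality, outside a further event of probability $CM^{-1/2}$ the objective \eqref{eq:est} is larger on the whole boundary of $\beta_0+\mathcal E$ than at $\beta_0$. By convexity, $\widehat\beta_n-\beta_0\in\mathcal E$. This proves the claims about $\|\cdot\|_\Gamma$ and $J_m$.

For the empirical seminorm, apply contraction and \eqref{eq:rad} to $f(x)=\min\{x^2,(CMT)^2\}$. This gives $\E\sup_{\mathcal E}\PP_nf(\langle X,u\rangle)\le CM^3r^2$. The truncation is inactive when $\max_i\|X_i\|_\infty\le T$, which has probability tending to one. Theorem~\ref{thm:est} follows.

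For the corollary, apply Markov's inequality to Theorems~\ref{thm:grid}A and~\ref{thm:field}. The set $\{p:D_p\le w_ph^{\kappa_\nu}\}$ contains almost all $p$, and $D_p=O_{\PP}(2^{-l\kappa_\nu})$ when $p$ is uniform on $\mathcal P_l$. The logarithmic factor is inserted when $2\kappa=d$. Now apply Theorem~\ref{thm:est}.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

\step{Step 1: Functions that the designs miss.} We construct nonnegative functions $f_1,f_2,\dots$ on $\I$ with
\begin{equation}\label{eq:f1}
\sum_kf_k\le\tfrac14,\qquad\sum_k|f_k(t)-f_k(s)|\le|t-s|^\kappa .
\end{equation}
Put $a_k=\langle f_k,1\rangle$. Let $I_p$ be the set of $k$ for which $f_k$ vanishes at all sites of design $p$, and let $I_p^c$ be its complement. We also require, as $p\to\infty$,
\begin{equation}\label{eq:f2}
\sum_{k\in I_p}a_k^2\ge c\,\underline\delta_p^2,\qquad|I_p^c|\,\underline\delta_p^2\to0 .
\end{equation}
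Suppose first that $\kappa<1$.

If $\kappa_\nu=\nu\kappa$, let $S_k$ consist of the sites of all designs with $p\le2^k$. Put $s_k=c2^{-k\nu/d}$, with $c$ so small that the balls of radius $s_k$ around $S_k$ cover at most half of $\I$. Take
\[
f_k(t)=s_k^{\kappa-1}\min\{s_k,\dist(t,S_k)\}.
\]
Then $a_k\ge cs_k^\kappa$, and $k\in I_p$ whenever $2^k\ge p$. This gives \eqref{eq:f2}.

Otherwise $d=1$ and $\kappa_\nu=\kappa+1/2$, and we use disjoint bumps as in \citet{Bak59}. At level $r\ge1$, take all open dyadic intervals $Q\subseteq\I$ of length $2^{-r}$ that contain no site of a design with $p\le2^{r/3}$. This excludes at most $2^{2r/3}$ intervals. To each remaining $Q$ attach the function $2^{r(1-\kappa)}\dist(t,Q^c)$. Design $p$ meets at most $p$ intervals per level, and none at levels $r\ge3\log_2p$. Hence $|I_p^c|\le3p\log_2p$. At a level with $Cp\le2^r<2Cp$ and $C$ large, it misses at least $p$ intervals, each with $a_k\ge cp^{-1-\kappa}$. This again gives \eqref{eq:f2}.

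In both cases \eqref{eq:lac} gives \eqref{eq:f1}, after all functions are multiplied by a small constant. If $\kappa=1$, multiply the functions at the $r$th scale by $r^{-2}$ as well. The Lipschitz constants are then summable over the scales, and \eqref{eq:f2} holds with the stated $\underline\delta_p$.

\step{Step 2: Part A.} Let $Z=\xi_0+\sum_k\xi_kf_k$, where the $\xi_k$ are now independent random signs. By \eqref{eq:f1}, $Z$ is bounded and satisfies \ref{A2}. Its values at the sites are independent of $(\xi_k)_{k\in I_p}$. The conditional variance of $\langle Z,1\rangle$ is therefore at least $\sum_{k\in I_p}a_k^2$, and \eqref{eq:f2} proves part A.

\step{Step 3: A prior on fixed models.} Let the $\omega_k$ be independent and uniform on $[-1,1]$. Define
\[
u=\sum_k\omega_kf_k,\qquad X=Z+\langle Z,1\rangle u,\qquad\beta_0=\frac1{1+\langle u,1\rangle}.
\]
For every $\omega$, \eqref{eq:f1} bounds $\|X\|_\infty$, $C_1$ and $|\beta_0|$ by absolute constants. Moreover, $\langle X,\beta_0\rangle=\langle Z,1\rangle$, so the responses do not depend on $\omega$. The recorded values of the predictors depend on $\omega$ only through $(\omega_k)_{k\notin I_p}$.

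Condition on these coordinates, on the sampled copies of $(Z,\epsilon)$ and on any randomization of the estimator. Then $\widetilde\beta_p$ is fixed, while the $\omega_k$, $k\in I_p$, remain independent and uniform. Put $x_k=\langle f_k,\widetilde\beta_p\rangle$ and $v=1-\sum_k\omega_kx_k$; the series converges absolutely by \eqref{eq:f1}. For a new predictor, $\langle X,\widetilde\beta_p-\beta_0\rangle=\langle Z,\widetilde\beta_p-v\rangle$. Hence
\begin{equation}\label{eq:loss}
\|\widetilde\beta_p-\beta_0\|_\Gamma^2=\{\langle1,\widetilde\beta_p\rangle-v\mu(\I)\}^2+\sum_k(x_k-va_k)^2 .
\end{equation}

\step{Step 4: Small errors are unlikely.} By \eqref{eq:f2}, for large $p$ the number $\delta=c\,\underline\delta_p$ satisfies $\delta^2\le\sum_{I_p}a_k^2$ and $|I_p^c|^{1/2}\delta\le1/2$. For $0<\eta\le1/4$, let $E$ be the event $\|\widetilde\beta_p-\beta_0\|_\Gamma\le\eta\delta$. Put $s^2=\sum_{k\in I_p}x_k^2$.

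Suppose that $s\ge\delta/4$. The conditional law of $v$ is log-concave with variance $s^2/3$. A log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{LV07}. On $E$, the first term of \eqref{eq:loss} confines $v$ to a fixed interval of length $2\eta\delta/\mu(\I)$. Thus $E$ has conditional probability at most $C\eta$.

Suppose instead that $s<\delta/4$. On $E$, the terms of \eqref{eq:loss} with $k\in I_p$ give $|v|\delta\le s+\eta\delta$, so $|v|\le1/2$. Therefore
\[
\frac12\le1-v=\sum_{k\notin I_p}\omega_k(x_k-va_k)+v\sum_{k\notin I_p}\omega_ka_k+\sum_{k\in I_p}\omega_kx_k
\le\frac18+\frac18+\sum_{k\in I_p}\omega_kx_k .
\]
Here the first sum is bounded by the Cauchy--Schwarz inequality and \eqref{eq:loss}, and the second by \eqref{eq:f1}. By Chebyshev's inequality, $E$ has conditional probability at most $16s^2/3\le\delta^2$.

Absorbing $c$ into $\eta$, we have shown that, for all small $\eta$ and large $p$,
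\begin{equation}\label{eq:small}
\E_\omega\,\PP\big(\|\widetilde\beta_p-\beta_0\|_\Gamma\le\eta\,\underline\delta_p\ \big|\ \omega\big)\le C\eta+C\underline\delta_p^2 .
\end{equation}

\step{Step 5: One model.} Choose $\eta$ with $C\eta\le\varepsilon/2$ and average \eqref{eq:small} over $\mathcal P_l$. By Fatou's lemma, the first assertion of part B holds for a set of $\omega$ of positive probability. With $\eta=\log^{-2}p$, the block averages of the right side of \eqref{eq:small} are summable in $l$, so the second assertion holds for almost every $\omega$. Any $\omega$ in both sets gives the required pair $(X,\beta_0)$.\qed

\end{document}
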